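\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\newcommand{\xib}{\hat{\xi}_k^{\mathcal{B}}}
\newcommand{\db}{\hat{\delta}_k^{\mathcal{B}}}
\newcommand{\Ex}{\mathbb{E}}

\title{Asymptotic normality of a Bayesian estimator of heavy tails:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maribe {\it et al.} (2016) estimate the extreme value index by fitting the extended Pareto distribution (EPD) with a normal prior on its second-order term. Their main theorem gives the limit law of this estimator, and its proof rests on a functional central limit theorem of Beirlant {\it et al.} (2009). We prove the theorem under the same conditions without any convergence of processes. The estimation error is exactly an average, over the log-excesses, of one data-dependent function. The variance of a binomial variable shows that this function may be replaced by its limit. The univariate central limit theorem then applies, and the asymptotic mean and variance follow from one orthogonal decomposition.
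\end{abstract}

\section{Introduction}

We study the estimation of the extreme value index $\xi>0$ from independent observations $X_1,\ldots,X_n$ with distribution function $F$ in the class $\mathcal{F}(\xi,\tau)$. This means that, for some $C>0$,
\begin{equation}
\bar F(x)=1-F(x)=Cx^{-1/\xi}\left(1+\xi^{-1}\delta(x)\right),
\label{class}
\end{equation}
where $\delta$ is eventually nonzero and of constant sign, and $|\delta|$ is regularly varying with index $\tau<0$. Continuity of $F$ is not required. With $X_{1,n}\le\cdots\le X_{n,n}$ the order statistics, inference is based on the excesses $Y_{j,k}=X_{n-j+1,n}/X_{n-k,n}$, $j=1,\ldots,k$, through
$$
H_{k,n}=\frac1k\sum_{j=1}^k\log Y_{j,k},\qquad E_{k,n}(s)=\frac1k\sum_{j=1}^kY_{j,k}^{s},\quad s<0 .
$$
The first statistic is the estimator of Hill (1975), which is biased unless $k$ is small. Beirlant {\it et al.} (2009) removed the bias, at the cost of a larger variance, by maximum likelihood (ML) fitting of the EPD, whose tail function is
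\begin{equation}
\bar G_{\xi,\delta,\tau}(y)=\{y(1+\delta-\delta y^\tau)\}^{-1/\xi},\qquad y>1 .
\label{EPD}
\end{equation}
Maribe {\it et al.} (2016) obtained a compromise between the two estimators by shrinking $\delta$ towards $0$ with a prior. The method was published in shrinkage form in Beirlant {\it et al.} (2019).

The difficulty in the asymptotic theory is that $E_{k,n}$ is evaluated at an estimate of $\tau$ for which no rate of convergence is assumed. Maribe {\it et al.} (2016) deal with this through Theorem A.1 of Beirlant {\it et al.} (2009), which establishes the weak convergence of the normalized pair $(H_{k,n},E_{k,n}(\cdot))$ to a Gaussian process in a space of continuous functions. They then linearize the estimator as in the proof of Theorem 3.1 of that paper, and combine the means and covariances of the limit process. We know of no earlier proof that avoids this functional limit theorem.

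Here an exact identity, \eqref{identity} below, takes the place of the linearization, and a single inequality, \eqref{freeze}, takes the place of the functional limit theorem. Besides the law of large numbers and the univariate central limit theorem, we use only R\'enyi's representation and the uniform convergence theorem for regularly varying functions.

The tools themselves are known. The quantile representation in Lemma 1 is standard and is also the starting point of Beirlant {\it et al.} (2009), whose Lemma 2.4 is reproved along the way. Bobbia {\it et al.} (2019) advocated such couplings as an alternative to tail empirical processes, and Lemma 1 is a pathwise relative of their Theorem 3.7. Inequality \eqref{freeze} is the classical bound for the $L^1$-Wasserstein distance of an empirical distribution (see del Barrio {\it et al.}, 1999). It does the job usually given to Donsker classes, as in van der Vaart (1998, Lemma 19.24). Our contribution is the reduction of the theorem to these elementary facts.

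Section 2 defines the estimator and states the theorem, and section 3 concludes. The complete proof is in the Appendix.

\section{Bayesian estimation of the EPD parameters}

Let $Q(p)=\inf\{x:F(x)\ge p\}$ and $\rho=\xi\tau$, and define the function $a$ by
\begin{equation}
U(x):=Q(1-x^{-1})=C^\xi x^\xi\left(1+a(x)\right),\qquad x>1 .
\label{U}
\end{equation}
Given a consistent estimator $\hat\rho$ of $\rho$, put $\hat\tau=\hat\rho/H_{k,n}$. We abbreviate
$$
H=H_{k,n},\qquad E_1=E_{k,n}(\hat\tau),\qquad E_2=E_{k,n}(2\hat\tau).
$$
Maribe {\it et al.} (2016) combine the likelihood of \eqref{EPD} with a prior proportional to $e^{-\xi}/\xi$ for $\xi$ and a truncated $\mathcal N(0,\sigma_{k,n}^2)$ prior for $\delta$. Their theorem concerns the first order approximation $(\xib,\db)$ of the posterior mode, defined by
\begin{equation}
\xib=H+\db\,(1-E_1),\qquad \db=\frac{T}{D(\xib)},
\label{est}
\end{equation}
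where $T=(1-H\hat\tau)E_1-1$ and
\begin{equation}
D(x)=\frac{x}{k\sigma_{k,n}^2}-\Big\{1-2(1-x\hat\tau)E_1+(1-2x\hat\tau-x\hat\tau^2)E_2-\hat\tau(1-E_1)E_1\Big\}.
\label{D}
\end{equation}
Two points in this definition need comment. First, $T=(1-H\hat\tau)\{E_1-1/(1-H\hat\tau)\}$, whereas Maribe {\it et al.} (2016) print $1/(H\tau)$ for the last fraction. This is a misprint: their score equations give \eqref{est}, as we check in the Appendix, and the printed version has no consistent solution. Second, \eqref{est} is a quadratic equation for $\xib$. We take the root nearest to $H$, since the other root turns out to be inconsistent.

{\bf Theorem} (Maribe {\it et al.}, 2016). {\it Let $F\in\mathcal F(\xi,\tau)$ and $\hat\rho\to_p\rho$. Suppose that $k,n\to\infty$ with $k/n\to0$, $\sqrt k\,a(n/k)\to\lambda\in\mathbb R$ and $k\sigma_{k,n}^2\to\mu>0$, and put $\zeta=\xi^2(1-2\rho)(1-\rho)^2/\mu$. Then $\xib$ exists with probability tending to one, and $\Xi_{k,n}=\sqrt k(\xib-\xi)$ converges in distribution to the normal law with mean and variance
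\begin{align}
E_\infty(\Xi_{k,n})&=\frac{\lambda\rho}{1-\rho}\,\frac{\zeta}{\zeta+\rho^4},
\label{mean}\\
Var_\infty(\Xi_{k,n})&=\frac{\xi^2}{(1+\zeta\rho^{-4})^2}\left(\Big(\frac{1-\rho}{\rho}\Big)^2+\frac{\zeta^2}{\rho^8}+2\frac{\zeta}{\rho^4}\right).
\label{var}
\end{align}}

These expressions simplify in terms of the constants
\begin{equation}
b=\frac{\rho}{1-\rho},\qquad
I=\frac{\rho^2}{1-2\rho}-b^2=\frac{\rho^4}{(1-2\rho)(1-\rho)^2},\qquad
w=\frac{I}{I+\xi^2/\mu}=\frac{1}{1+\zeta\rho^{-4}} .
\label{const}
\end{equation}
Indeed, the large bracket in \eqref{var} equals $w^{-2}+(1-2\rho)/\rho^2=w^{-2}+b^2/I$. Hence \eqref{mean} and \eqref{var} read
\begin{equation}
E_\infty(\Xi_{k,n})=\lambda b(1-w),\qquad Var_\infty(\Xi_{k,n})=\xi^2\left(1+w^2b^2/I\right),
\label{short}
\end{equation}
and this is the form that we prove. The endpoints $w=0$ and $w=1$ correspond to the Hill and EPD-ML estimators.

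\section{Conclusion}

The limit law of the Bayesian EPD estimator follows from the central limit theorem for one sum of independent variables. The summand has two orthogonal parts: that of the Hill estimator, and a correction proportional to $w$. This explains why the bias in \eqref{short} is linear in $w$ and the added variance is quadratic. The only property of $\hat\tau$ that enters is $\hat\tau\to_p\tau$, so the proof also covers a known $\tau$ and any other consistent estimator of it.

\section{Appendix}

{\it Derivation of the equations for $(\xib,\db)$.} Differentiate $k^{-1}$ times the log-posterior at the parameter value $(x,d)$, and drop the terms of order $d^2$ and the $O(1/k)$ contribution of the prior on $\xi$. Setting the two derivatives to zero gives the linearized score equations of Maribe {\it et al.} (2016):
\begin{align*}
x&=H+d(1-E_1),\\
(1-x\hat\tau)E_1-1&=d\Big[\frac{x}{k\sigma_{k,n}^2}-\big\{1-2(1-x\hat\tau)E_1+(1-2x\hat\tau-x\hat\tau^2)E_2\big\}\Big].
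\end{align*}
By the first equation, the left side of the second is $T-d\hat\tau(1-E_1)E_1$. So the second equation says $T=dD(x)$, which is \eqref{est}.

\bigskip
{\it Two lemmas.} The conditions of the Theorem are in force from now on. We use two classical results.
\begin{itemize}
\item[(U)] If $h$ is measurable and eventually of constant sign, and $|h|$ is regularly varying with index $\alpha<0$, then $h(xy)/h(x)\to y^\alpha$ as $x\to\infty$, uniformly in $y\ge1/2$ (Bingham {\it et al.}, 1987, Theorem 1.5.2).
\item[(R)] If $W_{1,n}\le\cdots\le W_{n,n}$ is an ordered standard exponential sample and $W_{0,n}=0$, then the variables $j(W_{n-j+1,n}-W_{n-j,n})$, $1\le j\le n$, are independent standard exponentials (R\'enyi, 1953).
\end{itemize}
We may assume that $X_i=U(e^{W_i})$ with $W_1,\ldots,W_n$ independent standard exponentials. Put
$$
Z_j=\xi^{-1}\log Y_{j,k},\qquad V_j=W_{n-j+1,n}-W_{n-k,n},\qquad j=1,\ldots,k .
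$$
By (R), the $V_j$ are distributed as an ordered standard exponential sample of size $k$. Sums over $j$ may therefore be treated as sums of independent copies of a standard exponential variable $V$. Events whose probability tends to zero, such as $X_{n-k,n}\le0$, are ignored.

{\bf Lemma 1.} {\it Uniformly in $1\le j\le k$,}
$$
\sqrt k\,(Z_j-V_j)=\frac\lambda\xi\left(e^{\rho V_j}-1\right)+o_p(1).
$$

{\it Proof.} Let $\eta=\log(1+a)$. We have $\bar F(U(x))\le1/x\le\bar F(U(x)-)$, and $\delta(u-)\sim\delta(u)$ as $u\to\infty$ by (U). So \eqref{class} gives
$$
1/x=CU(x)^{-1/\xi}\left\{1+\xi^{-1}\delta(U(x))(1+o(1))\right\}.
$$
Taking logarithms, $\eta(x)\sim\delta(U(x))\to0$. Thus $U(x)\sim C^\xi x^\xi$, and by (U), $a(x)\sim\eta(x)\sim\delta(C^\xi x^\xi)$. Hence (U) applies to $\eta$ with index $\rho$, and
\begin{equation}
\sqrt k\,\eta(yn/k)\to\lambda y^\rho\quad\mbox{uniformly in }y\ge1/2 .
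\label{eta}
\end{equation}
By (R), $W_{n-k,n}$ has mean $\sum_{j=k+1}^n j^{-1}=\log(n/k)+o(1)$ and variance at most $1/k$. So $\theta:=(k/n)e^{W_{n-k,n}}\to_p1$. Finally \eqref{U} gives
$$
\xi(Z_j-V_j)=\eta(\theta e^{V_j}n/k)-\eta(\theta n/k),
$$
and we apply \eqref{eta} to both terms. \hfill$\Box$

For $r<0$ write $g_r(v)=(1-r)e^{rv}-1$, and note that $\Ex g_r(V)=0$.

{\bf Lemma 2.} {\it Let $f$ be a fixed function on $[0,\infty)$ with $f'$ and $f''$ bounded and $\Ex f(V)=0$. Let $f_n$ be continuously differentiable functions, which may depend on the sample in any way, such that
$$
\int_0^\infty f_n(v)e^{-v}dv=0\qquad\mbox{and}\qquad \varepsilon_n:=\sup_{v\ge0}|f_n'(v)-f'(v)|\to_p0 .
$$
Then}
$$
\frac1{\sqrt k}\sum_{j=1}^kf_n(Z_j)\to_d\mathcal N\Big(\frac\lambda\xi\,\Ex[f(V)g_\rho(V)],\ \Ex f^2(V)\Big).
$$

{\it Proof.} With $h=f_n-f$, split the sum as
$$
\frac1{\sqrt k}\sum_jf(V_j)+\frac1{\sqrt k}\sum_jh(V_j)+\frac1{\sqrt k}\sum_j\{f_n(Z_j)-f_n(V_j)\}.
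$$
The first term converges to $\mathcal N(0,\Ex f^2(V))$ by the central limit theorem.

For the second, $\int_0^\infty h(v)e^{-v}dv=0$ implies $h(v)=\int_0^\infty h'(s)(1_{\{v>s\}}-e^{-s})\,ds$. Hence
\begin{equation}
\Big|\frac1{\sqrt k}\sum_jh(V_j)\Big|\le\varepsilon_n\int_0^\infty\Big|\frac1{\sqrt k}\sum_j\big(1_{\{V_j>s\}}-e^{-s}\big)\Big|\,ds .
\label{freeze}
\end{equation}
The variable between the bars on the right has mean $0$ and variance at most $e^{-s}$. So the integral has expectation at most $\int_0^\infty e^{-s/2}ds=2$, and the second term is $\varepsilon_nO_p(1)=o_p(1)$.

By the mean value theorem, the third term is $k^{-1}\sum_jf_n'(V_j^*)\sqrt k(Z_j-V_j)$ with $V_j^*$ between $V_j$ and $Z_j$. Here $|f_n'(V_j^*)-f'(V_j)|\le\varepsilon_n+\|f''\|_\infty|Z_j-V_j|$, which is $o_p(1)$ uniformly in $j$ by Lemma 1. By Lemma 1 and the law of large numbers, the third term therefore converges in probability to
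$$
\frac\lambda\xi\int_0^\infty f'(v)(e^{\rho v}-1)e^{-v}dv=\frac\lambda\xi\,\Ex[f(V)g_\rho(V)],
$$
where we integrated by parts. \hfill$\Box$

\bigskip
{\it Derivation of the Theorem.}

{\it Step 1: the coefficient of $T$.} Lemma 1 and the law of large numbers give $H\to_p\xi$, hence $\hat\tau\to_p\tau$, and $E_{k,n}(s)\to_p1/(1-\xi s)$ for fixed $s<0$. Since $|E_{k,n}(s)-E_{k,n}(s')|\le|s-s'|H$ for $s,s'<0$, it follows that
$$
E_1\to_p\frac1{1-\rho},\qquad E_2\to_p\frac1{1-2\rho},\qquad T\to_p0,
$$
and so, by \eqref{D} and \eqref{const},
$$
D(H)\to_p\frac\xi\mu+\frac1\xi\Big(\frac{\rho^2}{1-2\rho}-b^2\Big)=\frac I{\xi w}>0 .
$$
The function $D$ is affine, and its slope $B=1/(k\sigma_{k,n}^2)-2\hat\tau(E_1-E_2)+\hat\tau^2E_2$ has a finite positive limit. In terms of $u=\xib-H$, equation \eqref{est} is $Bu^2+D(H)u=(1-E_1)T$. As $T\to_p0$, its roots are real with probability tending to one; one tends to $0$ and the other to a negative constant. Thus $\xib$ exists, $D(\xib)=D(H)+o_p(1)$, and
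\begin{equation}
\xib=H+c_nT,\qquad c_n:=\frac{1-E_1}{D(\xib)}\to_p c:=-\frac{\xi wb}{I}.
\label{cn}
\end{equation}

{\it Step 2: the error is an average.} Put $\phi(v)=v-1$ and $r=\xi\hat\tau$. The averages of $\phi(Z_j)$ and $g_r(Z_j)$ over $j$ are $(H-\xi)/\xi$ and $(1-r)E_1-1$. Moreover $T=(1-r)E_1-1-rE_1(H-\xi)/\xi$. So \eqref{cn} gives the exact identity
\begin{equation}
\xib-\xi=\frac1k\sum_{j=1}^kf_n(Z_j),\qquad f_n=\xi\phi+c_n\,(g_r-rE_1\phi).
\label{identity}
\end{equation}
Both $\phi$ and $g_r$ integrate to $0$ against $e^{-v}$, whatever the value of $r<0$, and hence so does $f_n$. Also $r\to_p\rho$ and $rE_1\to_pb$, while $g_r'\to g_\rho'$ uniformly on $[0,\infty)$ as $r\to\rho$, because $ve^{rv}\le1/|r|$. Lemma 2 therefore applies with
$$
f=\xi\phi+c\psi,\qquad\psi=g_\rho-b\phi .
$$

{\it Step 3: mean and variance.} Under the standard exponential law,
$$
\Ex\phi^2=1,\qquad\Ex[\phi g_\rho]=b,\qquad\Ex g_\rho^2=\frac{\rho^2}{1-2\rho}.
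$$
Thus $\psi$ is orthogonal to $\phi$, and $\Ex\psi^2=\Ex[\psi g_\rho]=I$. By Lemma 2, $\Xi_{k,n}$ is asymptotically normal with mean and variance
$$
\frac\lambda\xi\,(\xi b+cI)=\lambda b(1-w),\qquad \xi^2+c^2I=\xi^2\left(1+w^2b^2/I\right).
$$
This is \eqref{short}, and the Theorem is proved. \hfill$\Box$

\end{document}
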